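# Step-size limits for primal-dual splitting with alternating and random projections

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how large the step sizes of the Condat–Vũ method can be when each iteration ends with a projection onto an a priori set. Let τ and γ be the step sizes, let L be the linear operator, and let the gradient of the smooth term be μ⁻¹-Lipschitzian. Put s = τγ‖L‖² and b = τ/(2μ). The known convergence condition is s + b < 1 for both cyclic and random selection of the sets. We show that beyond this condition the selection rule decides whether the method converges.

If the sets are drawn independently from a fixed law and τ ≤ 6μ/5, the method converges weakly almost surely whenever 3s/4 + b < 1, and this bound is optimal. A quadratic program in the plane shows that the hypotheses on the law and on τ cannot be dropped. For every τ < 2μ, alternating between two lines gives exponential divergence for some step sizes with 3s/4 + b < 1. For (√13 − 1)μ/2 < τ < 2μ, there are such step sizes for which the method converges if it always projects onto one line, converges if it never does, and diverges almost surely if a suitably biased coin decides. The critical value of τ/μ for a fixed law therefore lies between 1.2 and 1.303.

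**Keywords:** Constrained convex optimization, Primal-dual algorithm, Random projections, Step sizes, Stochastic Quasi-Fejér sequences.

# Chapter 1. Introduction

## 1.1 State of the art and context

We are concerned with the step sizes that can be used to solve the following problem by primal-dual splitting with projections.

**Problem 1.1** Let H and G be separable real Hilbert spaces, let f ∈ Γ₀(H) and g ∈ Γ₀(G), let h: H → ℝ be convex with a μ⁻¹-Lipschitzian gradient, and let L: H → G be linear, bounded and nonzero. Let C₁, …, C_m be closed convex subsets of H with intersection C. Find a point of

$$Z=\{(x,u)\in C\times G \mid 0\in\partial f(x)+\nabla h(x)+L^*u,\ \ 0\in\partial g^*(u)-Lx\},$$

which is assumed to be nonempty.

If (x, u) ∈ Z, then x minimizes f + g∘L + h over the whole space, so the sets C_i only carry a priori information. Put C₀ = H. Given indices (ε_k)_{k≥1} and a starting point with $\bar x^0=x^0$, consider the routine

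$$(\forall k\in\mathbb N)\quad\left\lfloor\begin{aligned}u^{k+1}&=\operatorname{prox}_{\gamma g^*}(u^k+\gamma L\bar x^k)\\ p^{k+1}&=\operatorname{prox}_{\tau f}\big(x^k-\tau(L^*u^{k+1}+\nabla h(x^k))\big)\\ x^{k+1}&=P_{C_{\varepsilon_{k+1}}}p^{k+1}\\ \bar x^{k+1}&=x^{k+1}+p^{k+1}-x^k.\end{aligned}\right.\tag{1.1}$$

Throughout, we write

$$s=\tau\gamma\|L\|^2,\qquad b=\frac{\tau}{2\mu}\in\,]0,1[.$$

Without projections, (1.1) is the method of Condat [5] and Vũ [6], which extends that of Chambolle and Pock [4]. A projection onto one fixed set was added in [3]. The thesis [1] introduces two random versions. In [1, Theorem 2.1] the sets are visited in a prescribed order and a coin decides whether to project. In [1, Theorem 3.1] they are drawn independently, with probabilities that may depend on k and are bounded below. Both versions converge weakly almost surely when s + b < 1. An extension to monotone inclusions is given in [2]. The last chapter of [1] asks which way of projecting is the most efficient.

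When h = 0 and there are no projections, the condition s < 1 can be relaxed to s < 4/3, and no further [7, 8, 9]; see [10] for small extrapolation parameters. Our Lyapunov function borrows from [8, 9] the idea of comparing consecutive iterates. Random selection is known to improve rates for projection and coordinate methods [11, 12], and random permutations make multi-block ADMM converge in expectation on linear systems [13]. We know of no earlier result in which the admissible step sizes of (1.1) depend on the selection rule.

We compare the rules within the region

$$\tfrac34 s+b<1.\tag{1.2}$$

Outside this region the method fails even without projections (Remark 2.2). Our results are as follows.

1. If the ε_k are independent with a common law and τ ≤ 6μ/5, then (1.1) converges on the whole region (1.2) (Theorem 2.1). Hence (1.2) is the exact step-size condition in this regime.
2. For every b ∈ ]0,1[, alternating projections can diverge when 4(1−b)/(3+b²) < s < 4(1−b)/3. The same holds for independent indices whose law has period two and is bounded below (Theorem 3.2).
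3. If τ > (√13 − 1)μ/2, a single set activated by a coin of constant bias can make (1.1) diverge inside (1.2), on a problem where both deterministic choices converge (Theorem 3.4).

For instance, take τ = μ. The condition in [1] is s < 1/2. Sampling from a fixed law converges on every problem exactly when s < 2/3, whereas alternation can diverge when s > 8/13.

The rest of this chapter fixes the notation and proves an energy inequality. Chapter 2 contains the convergence theorem, and Chapter 3 the two divergence theorems. Chapter 4 lists what remains open.

## 1.2 Notation

We write ⟨· | ·⟩ for scalar products, Γ₀(H) for the proper lower semicontinuous convex functions on H, δ_S for the indicator function of a set S, and P_S for its projector. An operator T is ρ-cocoercive if ⟨Tx − Ty | x − y⟩ ≥ ρ‖Tx − Ty‖² for all x and y, and firmly nonexpansive if it is 1-cocoercive. We use the following facts from [16]: ∇h is μ-cocoercive, P_S and Id − P_S are firmly nonexpansive when S is nonempty, closed and convex, and convex combinations preserve firm nonexpansiveness. We also set

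$$\sigma=1-b,\qquad \bar s=\frac{4\sigma}{3},\qquad \lambda=\frac{1+2b}{3}.$$

Thus (1.2) means $s<\bar s$.

## 1.3 Alternative formulation and preliminaries

Replace u by $\sqrt{\tau/\gamma}\,u$, L by $\sqrt{\tau\gamma}\,L$, f by τf, h by τh, and g* by $\tau g^*(\sqrt{\gamma/\tau}\,\cdot)$. This turns (1.1) into the same routine with unit step sizes. In all proofs we therefore assume that

$$\tau=\gamma=1,\qquad \|L\|^2=s,\qquad \nabla h\text{ is }\tfrac1{2b}\text{-cocoercive}.$$

Define, whenever the indices make sense,

$$d^k=p^{k+1}-x^k,\qquad e^k=p^k-x^k,\qquad t^k=p^{k+1}-p^k=d^k-e^k,$$

$$v^0=u^0,\qquad v^{k+1}=u^{k+1}+Ld^k,\qquad r^k=v^k-u^{k+1}.$$

Then $u^{k+1}=\operatorname{prox}_{g^*}(v^k+Lx^k)$, so $(x^k,v^k)$ is the state of the routine. Moreover,

$$-d^k-L^*u^{k+1}-\nabla h(x^k)\in\partial f(p^{k+1}),\qquad r^k+Lx^k\in\partial g^*(u^{k+1}).\tag{1.3}$$

The next inequality holds for every sequence of indices.

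**Proposition 1.2** Suppose that $s\le\bar s$ and set $M=(\bar s\,\mathrm{Id}-L^*L)^{1/2}$. Let $(\hat x,\hat u)\in Z$, and let T be firmly nonexpansive with $T\hat x=0$. For k ≥ 1 put $w^k=Tp^k$ and

$$V_k=\|p^k-\hat x\|^2+\|v^k-\hat u\|^2+\|Md^{k-1}\|^2+\tfrac\lambda2\|d^{k-1}\|^2-b\langle w^k\mid d^{k-1}\rangle .$$

Fix k ≥ 1, and abbreviate $(d,d_+)=(d^{k-1},d^k)$, $(w,w_+)=(w^k,w^{k+1})$ and $(e,t,r)=(e^k,t^k,r^k)$. Put

$$q=\nabla h(x^{k-1})-\nabla h(\hat x)+bd,\qquad q_+=\nabla h(x^k)-\nabla h(\hat x)+bd_+ .$$

Then the following hold:

(i) $V_k\ge\frac12\|p^k-\hat x\|^2+\|v^k-\hat u\|^2$.

(ii) $V_k-V_{k+1}\ge Q_k$, where

$$\begin{aligned}Q_k={}&\tfrac\sigma6\|d+d_+\|^2+\|r-\tfrac12Lt\|^2+\|M(d-\tfrac12t)\|^2+\tfrac1b\|q_+\|^2+\tfrac1{2b}\|q_+-q\|^2\\&+\tfrac{2+b}3\|e\|^2-\lambda\langle e\mid d_+\rangle+(2b-\lambda)\langle e\mid d\rangle\\&+b\langle w\mid d_+-d\rangle+b\langle w_+-w\mid e\rangle+b\|w_+-w\|^2 .\end{aligned}\tag{1.4}$$

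**Proof.** (i) We have $\|w\|\le\|p^k-\hat x\|$ and b² ≤ λ. Hence $b\langle w\mid d\rangle\le\frac\lambda2\|d\|^2+\frac12\|p^k-\hat x\|^2$.

(ii) Write c = q − bd, c₊ = q₊ − bd₊, and $F_k=\|p^k-\hat x\|^2+\|v^k-\hat u\|^2$. Comparing (1.3) with the inclusions that define Z, monotonicity gives

$$\langle d_++c_+\mid p^{k+1}-\hat x\rangle\le\langle r-Ld_+\mid u^{k+1}-\hat u\rangle .$$

We also have

$$\begin{aligned}2\langle r-Ld_+\mid u^{k+1}-\hat u\rangle&=\|v^k-\hat u\|^2-\|v^{k+1}-\hat u\|^2-\|r\|^2+\|Ld_+\|^2,\\ 2\langle d_+\mid p^{k+1}-\hat x\rangle&=\|p^{k+1}-\hat x\|^2-\|x^k-\hat x\|^2+\|d_+\|^2,\\ 2\langle c_+\mid p^{k+1}-\hat x\rangle&\ge\tfrac1b\|c_+\|^2+2\langle c_+\mid d_+\rangle=\tfrac1b\|q_+\|^2-b\|d_+\|^2 .\end{aligned}$$

Since $\hat x\in C_{\varepsilon_k}$, we have $\|x^k-\hat x\|^2\le\|p^k-\hat x\|^2-\|e\|^2$. Therefore

$$F_k-F_{k+1}\ge\|e\|^2+\sigma\|d_+\|^2-\|Ld_+\|^2+\|r\|^2+\tfrac1b\|q_+\|^2 .\tag{1.5}$$

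Next we compare consecutive iterates, using $u^{k+1}-u^k=Ld-r$ and $x^k-x^{k-1}=d-e$. The monotonicity of ∂f and the cocoercivity of ∇h and T yield

$$\begin{aligned}0&\ge\langle t\mid d_+-d+L^*(Ld-r)+c_+-c\rangle,\\ 0&\ge\tfrac1{2b}\|c_+-c\|^2-\langle c_+-c\mid d-e\rangle,\\ 0&\ge b\|w_+-w\|^2-b\langle w_+-w\mid d_+-e\rangle .\end{aligned}\tag{1.6}$$

Add the three inequalities (1.6) to (1.5). On the right-hand side, the terms containing c₊ − c sum to

$$\langle c_+-c\mid d_+-d\rangle+\tfrac1{2b}\|c_+-c\|^2=\tfrac1{2b}\|q_+-q\|^2-\tfrac b2\|d_+-d\|^2 .$$

The terms containing L or r sum to

$$\|r-\tfrac12Lt\|^2+\|M(d-\tfrac12t)\|^2+\|Md_+\|^2-\|Md\|^2-\bar s\big(\|d_+\|^2-\langle t\mid d\rangle+\tfrac14\|t\|^2\big).$$

The terms containing w or w₊ sum to the last line of (1.4) plus $b\langle w\mid d\rangle-b\langle w_+\mid d_+\rangle$. Finally, substituting t = d₊ − e gives

$$\begin{aligned}&\|e\|^2+\sigma\|d_+\|^2+\langle t\mid d_+-d\rangle-\tfrac b2\|d_+-d\|^2-\bar s\big(\|d_+\|^2-\langle t\mid d\rangle+\tfrac14\|t\|^2\big)\\&\quad=\tfrac\sigma6\|d+d_+\|^2+\tfrac\lambda2\big(\|d_+\|^2-\|d\|^2\big)+\tfrac{2+b}3\|e\|^2-\lambda\langle e\mid d_+\rangle+(2b-\lambda)\langle e\mid d\rangle .\end{aligned}$$

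Altogether, $F_k-F_{k+1}\ge Q_k+(V_{k+1}-F_{k+1})-(V_k-F_k)$, which is (ii). ∎

We also need two standard facts on stochastic Quasi-Fejér sequences.

**Lemma 1.3**

(i) [14, Theorem 1] Let (a_k) and (b_k) be nonnegative random variables adapted to a filtration (𝓕_k), such that E(a_{k+1} | 𝓕_k) + b_k ≤ a_k. Then (a_k) converges and ∑ b_k < ∞ almost surely.

(ii) ([15, proof of Proposition 2.3]; see also [1, Proposition 1.3].) Let Z be a nonempty closed subset of a separable Hilbert space, and let (z^k) be random vectors. Suppose that, for each z ∈ Z, the sequence (‖z^k − z‖) converges almost surely. Suppose also that, almost surely, all weak sequential cluster points of (z^k) lie in Z. Then (z^k) converges weakly almost surely to a Z-valued random variable.

# Chapter 2. Projections drawn from a fixed law in convex optimization

In this chapter we take conditional expectations in Proposition 1.2. When the law of the index is fixed, the expected projection residual is a single firmly nonexpansive function of p^k, and we use this function as T. The fluctuations around the mean are controlled by comparing the possible outcomes of one draw with each other.

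**Theorem 2.1** Consider the setting of Problem 1.1. Let (ε_k)_{k≥1} be independent, identically distributed {0, …, m}-valued random variables, with π_i = P(ε_k = i) > 0 for i = 1, …, m. Assume that the following hold:

(i) $\frac34\tau\gamma\|L\|^2+\frac{\tau}{2\mu}<1$.

(ii) Either τ ≤ 6μ/5, or the ε_k are almost surely constant.

Then, from every starting point, the sequence (x^k, u^k) generated by (1.1) converges weakly almost surely to a Z-valued random variable.

**Proof.** Fix $(\hat x,\hat u)\in Z$ and apply Proposition 1.2 with $T=\sum_{i=1}^m\pi_i(\mathrm{Id}-P_{C_i})$. Let E_k denote expectation conditional on ε₁, …, ε_{k−1}. For a random vector y, write $\underline y=\mathrm E_ky$ and $\tilde y=y-\underline y$.

The quantities p^k, v^k, d, q, w and V_k are determined by ε₁, …, ε_{k−1}. Since the law is fixed, $\underline e=w$. Since Q_k is a quadratic form,

$$\mathrm E_kQ_k=\underline Q+\mathrm E_k\tilde Q,$$

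where $\underline Q$ is the form evaluated at the conditional means and $\tilde Q$ is the form evaluated at the fluctuations.

*The means.* We have $b-\lambda=-\sigma/3$ and $\underline t=\underline d_+-w$. Hence

$$\tfrac\sigma6\|d+\underline d_+\|^2+(b-\lambda)\langle w\mid d+\underline d_+\rangle+\tfrac{2+b}3\|w\|^2=\tfrac\sigma6\|d+\underline t\|^2+\tfrac{1+b}2\|w\|^2 .$$

The last two terms of (1.4) contribute at least −b‖w‖²/4. Therefore

$$\underline Q\ge\tfrac\sigma6\|d+\underline t\|^2+\|M(d-\tfrac12\underline t)\|^2+\|\underline r-\tfrac12L\underline t\|^2+\tfrac12\|w\|^2 .$$

By (i), $M^2\succeq(\bar s-s)\mathrm{Id}$ with $\bar s-s>0$. The first two squares thus control d and $\underline t$, and the third then controls $\underline r$. So there is a constant η₁ > 0 such that

$$\underline Q\ge\eta_1\big(\|d\|^2+\|\underline r\|^2+\|\underline e\|^2\big).\tag{2.1}$$

*The fluctuations.* These vanish if the ε_k are constant, so suppose that b ≤ 3/5. Put

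$$n=\tilde e,\qquad y=\frac{L^*\tilde r}{\bar s},\qquad z=-\frac{\widetilde{\nabla h(x^k)}}{2b}.$$

The fluctuations of x^k, p^{k+1}, u^{k+1}, d₊ and q₊ are, respectively,

$$-n,\qquad \tilde t,\qquad -\tilde r,\qquad \tilde t+n,\qquad b(\tilde t+n-2z).$$

Since $\|\tilde r\|^2\ge\bar s\|y\|^2$, we have $\|\tilde r-\frac12L\tilde t\|^2+\frac14\|M\tilde t\|^2\ge\bar s\|y-\frac12\tilde t\|^2$. Thus (1.4) gives $\tilde Q\ge I$, where

$$I=\tfrac\sigma2\|n\|^2-b\langle n\mid\tilde t\rangle+\tfrac\sigma6\|\tilde t\|^2+\bar s\|y-\tfrac12\tilde t\|^2+\tfrac{3b}2\|\tilde t+n-2z\|^2+b\langle\tilde w_+\mid n+\tilde w_+\rangle .$$

Suppose that a pair (ξ, ζ) takes the value (ξ_i, ζ_i) when ε_k = i. Then

$$\mathrm E_k\langle\tilde\xi\mid\tilde\zeta\rangle=\tfrac12\sum_{i,j=0}^m\pi_i\pi_j\langle\xi_i-\xi_j\mid\zeta_i-\zeta_j\rangle .$$

Consequently, monotonicity and cocoercivity inequalities pass to the fluctuations in conditional expectation. For the second inclusion in (1.3) this gives

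$$\mathrm E_k\|\tilde r\|^2\le\mathrm E_k\langle\tilde r\mid Ln\rangle=\bar s\,\mathrm E_k\langle y\mid n\rangle .\tag{2.2}$$

Using the first inclusion in (1.3), then (2.2), then ∇h, then T, we find that each of

$$A_1=\langle\tilde t\mid\tilde t+n-\bar sy-2bz\rangle,\quad A_2=\langle y\mid y-n\rangle,\quad A_3=\langle z\mid z-n\rangle,\quad A_4=\langle\tilde w_+\mid\tilde w_+-\tilde t\rangle$$

has nonpositive conditional expectation. Completing the squares in y, z and $\tilde w_+$ yields

$$\begin{aligned}I+\tfrac32A_1+\tfrac{\bar s}2A_2+\tfrac b2A_3+bA_4={}&\tfrac{3\bar s}2\Big\|y-\frac{5\tilde t+n}6\Big\|^2+\tfrac{13b}2\Big\|z-\frac{18\tilde t+13n}{26}\Big\|^2+2b\Big\|\tilde w_+-\frac{\tilde t-n}4\Big\|^2\\&+\alpha_1\|\tilde t\|^2+\alpha_2\langle\tilde t\mid n\rangle+\alpha_3\|n\|^2,\end{aligned}$$

where

$$\alpha_1=\frac{11}{18}-\frac{797}{936}b,\qquad\alpha_2=\frac{17}{18}-\frac{61}{36}b,\qquad\alpha_3=\frac49-\frac{25}{36}b .$$

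At b = 0 these coefficients are (11/18, 17/18, 4/9). At b = 3/5 they are (469/4680, −13/180, 1/36). In both cases α₁ > 0 and α₂² < 4α₁α₃. The form depends affinely on b, so it is positive definite for all b ∈ [0, 3/5]. Hence there is a constant η₂ > 0 such that

$$\mathrm E_k\tilde Q\ge\eta_2\,\mathrm E_k\|n\|^2 .\tag{2.3}$$

*Convergence.* By (2.2), $\mathrm E_k\|\tilde r\|^2\le s\,\mathrm E_k\|n\|^2$. Combining this with (2.1) and (2.3), we obtain η > 0 such that

$$\mathrm E_kV_{k+1}+\eta\,\mathrm E_k\big(\|d^{k-1}\|^2+\|r^k\|^2+\|e^k\|^2\big)\le V_k .$$

By Proposition 1.2(i) and Lemma 1.3(i), (V_k) converges almost surely, and (p^k, v^k) is bounded almost surely. Take total expectations, sum over k, and note that $\mathrm E_k\|e^k\|^2=\sum_i\pi_i\operatorname{dist}(p^k,C_i)^2$. It follows that, almost surely,

$$d^k\to0,\qquad r^k\to0,\qquad e^k\to0,\qquad\operatorname{dist}(p^k,C_i)\to0\quad(1\le i\le m).\tag{2.4}$$

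Therefore $V_k-\|x^k-\hat x\|^2-\|u^k-\hat u\|^2\to0$, and the distance from (x^k, u^k) to $(\hat x,\hat u)$ converges almost surely.

The operator

$$(x,u)\mapsto(\partial f(x)+\nabla h(x)+L^*u)\times(\partial g^*(u)-Lx)$$

is maximally monotone [16]. By (1.3), its value at (p^{k+1}, u^{k+1}) contains

$$\big(\nabla h(p^{k+1})-\nabla h(x^k)-d^k,\ r^k-Ld^k\big),$$

which tends to 0 by (2.4). Its graph is sequentially closed in the weak-strong topology, and each dist(·, C_i) is weakly lower semicontinuous. Hence, almost surely, every weak sequential cluster point of (x^k, u^k) lies in Z. Lemma 1.3(ii) completes the proof. ∎

**Remark 2.2** Theorem 2.1 has the following special cases and limits.

1. **Randomized Kaczmarz projections.** For τ ≤ 6μ/5 and constant probabilities, it enlarges the range of γ in [1, Theorem 3.1] by the factor 4/3.
2. **Random binary projections.** For m = 1 and a coin of constant bias, it gives the same improvement of [1, Theorem 2.1].
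3. **Deterministic routines.** For m = 1 and ε_k = 1, it covers the method of [3] for all τ < 2μ. Taking also C₁ = H covers the routine without projections. We use both cases for comparison in Chapter 3. If moreover h = 0, letting μ → ∞ recovers the bound s < 4/3 of [7, 8, 9].
4. **Optimality of (i).** We add a quadratic term to the scalar example of [7, 8, 9]. Take H = G = C₁ = ℝ, f = 0, g = δ_{\{0\}}, h(x) = bx², and L = ℓ = √s. The state (x, v) is multiplied at each step by
$$\begin{pmatrix}1-s-2b&-\ell\\(1-s-2b)\ell&1-s\end{pmatrix}.$$
The characteristic polynomial takes the value 4 − 3s − 4b at −1. If (i) fails, there is thus an eigenvalue in ]−∞, −1], and the routine does not converge from the corresponding eigenvector.

# Chapter 3. Application to a quadratic program in the plane

In this chapter we show that hypotheses of Theorem 2.1 that have no counterpart in [1] cannot be dropped. One family of problems serves for both divergence theorems.

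## 3.1 Formulation

Let H = G = ℝ², ℓ = √s, and θ, κ > 0. In the normalization of Section 1.3, set

$$f=0,\qquad h(x)=bx_2^2,\qquad L=\ell\,\mathrm{Id},\qquad g=\delta_S,\qquad S=\{x\mid |x_2|\le(\kappa\theta/\ell)x_1\}.\tag{3.1}$$

The problem is to minimize x₂² over a thin cone. Without a priori sets, its primal-dual solutions are the pairs ((x₁, 0), 0) with x₁ ≥ 0. The a priori sets are one or both of the lines

$$C_1=\{x\mid x_2=\kappa x_1\},\qquad C_{-1}=\{x\mid x_2=-\kappa x_1\}.$$

In either case Z = {(0, 0)}. Undoing the normalization gives an instance for any prescribed τ, γ, μ and ‖L‖.

The idea is as follows. Each projection shortens the first coordinate slightly and excites an oscillation in the second. The multiplier of the cone constraint damps this oscillation and, in doing so, lengthens the first coordinate. The routine diverges when this gain exceeds the loss.

The data are positively homogeneous, so we factor out the first coordinate. When X = x₁^k > 0, write

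$$x^k=X(1,\kappa a),\qquad v^k=\kappa X(W,\nu),$$

and call (a, ν, W) the *reduced state*.

**Proposition 3.1** Let i = ε_{k+1} ∈ {0, 1, −1} and suppose that ℓ + κW > 0. Define

$$\zeta=\nu+\ell a,\qquad u=\operatorname{sign}(\zeta)\,\frac{\big(|\zeta|-\theta(1+\kappa W/\ell)\big)_+}{1+\kappa^2\theta^2/s},\qquad p=(1-2b)a-\ell u,$$

$$\Lambda=1+\kappa^2\,\frac{\theta|u|+ip-i^2}{1+i^2\kappa^2}.$$

Then $x_1^{k+1}=\Lambda X$. If Λ > 0, the next reduced state is

$$a^+=\begin{cases}p/\Lambda&\text{if }i=0,\\ i&\text{if }i=\pm1,\end{cases}\qquad\nu^+=\frac{(1-s)u-2b\ell a}{\Lambda},\qquad W^+=-\frac{(1-s)\kappa\theta|u|}{\ell\Lambda}.\tag{3.2}$$

**Proof.** Put ϑ = κθ/ℓ. The operator prox_{g*} is the projector onto the polar cone {y | y₁ ≤ −ϑ|y₂|}. It sends a point y with y₁ > 0 to (−ϑ|y′|, y′), where

$$y'=\operatorname{sign}(y_2)\,\frac{(|y_2|-\vartheta y_1)_+}{1+\vartheta^2}.$$

Applying this to $v^k+Lx^k=X(\ell+\kappa W,\kappa\zeta)$ gives $u^{k+1}=\kappa X(-\vartheta|u|,u)$. Hence

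$$p^{k+1}=X(1+\kappa^2\theta|u|,\ \kappa p),\qquad v^{k+1}=\kappa X\big(-(1-s)\vartheta|u|,\ (1-s)u-2b\ell a\big).$$

For i = ±1, the projection of y onto C_i is $\frac{y_1+i\kappa y_2}{1+\kappa^2}(1,i\kappa)$. The formulas follow. ∎

We call Γ = κ⁻² log Λ the *gain* of the step. The logarithm of x₁^k is then log x₁⁰ plus κ² times the sum of the gains so far. Steps with i = 0 are called *free*, and their gain is nonnegative.

The map (3.2) and the gain extend continuously to κ = 0, where they form the *limit system*

$$\begin{gathered}u=\operatorname{sign}(\zeta)(|\zeta|-\theta)_+,\qquad p=(1-2b)a-\ell u,\qquad\Gamma=\theta|u|+ip-i^2,\\ a^+=p\ \text{ if }i=0,\qquad a^+=i\ \text{ if }i=\pm1,\qquad\nu^+=(1-s)u-2b\ell a,\qquad W^+=0.\end{gathered}\tag{3.3}$$

Uniform continuity on compact sets gives the following principle.

**(P)** Fix b, θ, s₀ > 0, a compact set of reduced states, and a number of steps. For (κ, s) close enough to (0, s₀), Proposition 3.1 applies with Λ > 0 at each of these steps, for every initial state in the set and every choice of indices. As (κ, s) → (0, s₀), the states and the gains converge uniformly to those of the limit system with s = s₀.

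## 3.2 Alternating projections

**Theorem 3.2** Let b ∈ ]0,1[ and 4(1−b)/(3+b²) < s < 2. Then there exist θ, κ > 0 and η ∈ ]0, 1/2[ with the following property. Consider (3.1) with the sets C₁ and C₋₁, and start (1.1) from x⁰ = (1, κ) and u⁰ = 0. Let the ε_k be independent and {1, −1}-valued, with P(ε_k = (−1)^k) ≥ 1 − η for all k. Then

$$\liminf_{k\to\infty}\frac1k\log\|x^k\|>0\qquad\text{almost surely.}$$

**Proof.** Take θ = bℓ, and put

$$u_*=\frac{(1+b)\ell}{2-s},\qquad\nu_*=2b\ell-(1-s)u_* .$$

Then ν_* + ℓ − θ = u_* > 0. So the limit system maps (1, ν_*, 0) to (−1, −ν_*, 0) when i = −1. By symmetry, these two states form an orbit of period two under alternating indices. The gain at each step of this orbit is

$$\Gamma_*=(1+b)\ell u_*-2(1-b)=\frac{(3+b^2)s-4(1-b)}{2-s}>0 .$$

For fixed a, the map ν ↦ ν⁺ in (3.3) is Lipschitzian with constant |1 − s| < 1. Choose R so large that |a| = 1 and |ν| ≤ R imply |ν⁺| ≤ R − 1. By (P), for small κ the set

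$$\Omega=\{|a|=1,\ |\nu|\le R,\ |W|\le1\}$$

is invariant under (3.2) with i = ±1, and |Γ| ≤ B on Ω for some constant B. The initial reduced state (1, 0, 0) lies in Ω.

Call an index j *regular* if ε_j = (−1)^j. By the contraction property there is an integer J with the following property. If k − J, …, k + 1 are all regular, then the limit system, started at time k − J from any state of Ω with a = ε_{k−J}, has gain at least 3Γ_*/4 at the step from k to k + 1. By (P), for small κ the true gain of that step is at least Γ_*/2. Fix such a κ.

By the strong law of large numbers, the irregular indices have upper density at most η almost surely. Thus all steps have gain at least Γ_*/2, except for a set of upper density at most (J+2)η. Consequently,

$$\liminf_{k\to\infty}\frac{\log x_1^k}{k}\ge\kappa^2\Big(\frac{\Gamma_*}2-(J+2)\eta\Big(\frac{\Gamma_*}2+B\Big)\Big),$$

which is positive for small η. ∎

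**Remark 3.3** Suppose that 4(1−b)/(3+b²) < s < 4(1−b)/3. This interval is nonempty for every b ∈ ]0,1[.

1. **Cyclic projections.** The choice ε_k = (−1)^k satisfies the hypotheses of [1, Theorem 2.1] on the order and on the coin. Hence the step-size condition of that theorem cannot be relaxed to (1.2) for any τ.
2. **Laws that depend on k.** The choice P(ε_k = (−1)^k) = 1 − η satisfies the hypotheses of [1, Theorem 3.1] on the probabilities. Hence the common law in Theorem 2.1 cannot be replaced by a lower bound on the probabilities.
3. **Random against alternating.** If τ ≤ 6μ/5, then Theorem 2.1 applies to the same problem with the same step sizes. Choosing between the two lines by a fair coin converges almost surely, while alternating between them diverges exponentially.

## 3.3 Random binary projections

**Theorem 3.4** Suppose that

$$\frac{\sqrt{13}-1}{2}<\frac\tau\mu<2 .$$

Then there exist s₁ ∈ ]0, 4(1−b)/3[, θ, κ > 0 and π₁ ∈ ]0,1[ with the following property. Let s₁ ≤ s < 4(1−b)/3. Consider (3.1) with the single set C₁, and start (1.1) from x⁰ = (1, 0) and u⁰ = 0. Let the ε_k be independent and {0,1}-valued, with P(ε_k = 1) = π ∈ ]0, π₁]. Then

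$$\liminf_{k\to\infty}\frac1k\log\|x^k\|>0\qquad\text{almost surely.}$$

For π = 0 and for π = 1, the routine converges from every starting point.

**Proof.** The last assertion is Remark 2.2(3). Since τ/μ = 3λ − 1, the hypothesis on τ gives

$$\frac{3\lambda^2}{1+\lambda}>1 .\tag{3.4}$$

We first study the limit system at $s=\bar s$, and then perturb it. Let θ ∈ ]0,1]. The letters K, K₁, K₂, K₃ denote constants that depend only on b, and K may change from line to line.

*Step 1: free steps of the limit system.* At $s=\bar s$ we have s = 2(1−λ) and 2σ = 3(1−λ). Put

$$\omega=\frac{2\lambda}{1+\lambda},\qquad\xi=(1-\lambda)a-\ell\nu,\qquad\rho=a-\frac{\xi}{1+\lambda},\qquad\varphi=\zeta-u .$$

Thus φ is the projection of ζ onto [−θ, θ], and

$$\ell\nu=(1-\lambda)\rho-\omega\xi,\qquad\ell\zeta=2\sigma\rho+\Big(\frac{2\sigma}{1+\lambda}-1\Big)\xi .\tag{3.5}$$

In a free step, (3.3) gives p = ξ + ℓφ − a, and then

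$$\xi^+=\lambda(\xi+\ell\varphi),\qquad\rho^+=-\rho+\frac{\ell\varphi}{1+\lambda}.\tag{3.6}$$

Consider a run of free steps indexed by j ≥ 0, and set θ′ = ℓθ/(1+λ). By (3.6),

$$|\xi_j|\le\lambda^j|\xi_0|+K\theta,\qquad\big||\rho_{j+1}|-|\rho_j|\big|\le\theta' .\tag{3.7}$$

By (3.5) and (3.7), there is K₁ ≥ ℓ such that |ρ_j| ≥ K₁(λ^j|ξ₀| + θ) forces φ_j = θ sign(ρ_j). Hence

$$|\rho_j|\ge K_1(\lambda^j|\xi_0|+\theta)\quad\Longrightarrow\quad|\rho_{j+1}|=|\rho_j|-\theta' .\tag{3.8}$$

Choose j₀ with $K_1\lambda^{j_0}\le1/2$. Using (3.7) for j < j₀, and both (3.7) and (3.8) for j ≥ j₀, we obtain

$$(\forall j\ge0)\qquad|\rho_j|\le\max\{|\rho_0|,|\xi_0|/2\}+K\theta .\tag{3.9}$$

We draw four consequences.

(a) *There is R ≥ 2, depending only on b, such that a₀ = 1 and |ν₀| ≤ R imply |ν_j| ≤ R − 1 for all j ≥ 1.*

Indeed, ξ₀ = 1 − λ − ℓν₀ and ρ₀ = ω + ℓν₀/(1+λ). By (3.5), (3.7) and (3.9), for j ≥ 1,

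$$|\nu_j|\le\frac{1-\lambda+2\lambda^2}{1+\lambda}\,|\nu_0|+K .$$

The fraction is smaller than 1 because 0 < λ < 1.

(b) *There is K₂ such that, for every θ, there is an integer J for which |a₀| ≤ 1 and |ν₀| ≤ R imply |a_J|, |ν_J| ≤ K₂θ.*

Indeed, λ^j|ξ₀| ≤ θ after a number of steps that is uniform over these initial states. From then on, by (3.8), |ρ_j| decreases by θ′ at each step until it falls below 2K₁θ. Afterwards it stays below 2K₁θ + θ′. By (3.9), this takes a uniformly bounded number of steps.

(c) *There is K₃ such that |a₀|, |ν₀| ≤ 2K₂θ implies |a_j|, |ν_j| ≤ K₃θ for all j.*

This follows from (3.7) and (3.9).

(d) *If a₀ = 1, |ν₀| ≤ K₃θ and N = ⌈ω/θ′⌉, then the first N free steps have total gain at least 3λ²/(1+λ) − Kθ.*

Indeed, |ρ_j| ≥ ω − jθ′ − Kθ by (3.7). Since |u_j| ≥ |ζ_j| − θ, (3.5) gives

$$\ell|u_j|\ge2\sigma(\omega-j\theta')-K(\lambda^j+\theta).$$

Moreover, $\sum_{j<N}(\omega-j\theta')\ge\omega^2/(2\theta')$ and Nθ ≤ K. Hence

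$$\sum_{j<N}\theta|u_j|\ge\frac{\sigma\omega^2(1+\lambda)}{\bar s}-K\theta=\frac{3\lambda^2}{1+\lambda}-K\theta .$$

*Step 2: the gain of an isolated projection.* Define

$$\Omega_0=\{|a|,|\nu|\le2K_2\theta,\ |W|\le1\},\qquad\Omega_1=\{a=1,\ |\nu|\le R,\ |W|\le1\}.$$

In the limit system, start in Ω₀, make any number of free steps, then one projection, then N free steps. A projection step computes the same p and ν⁺ as a free step would. By (c), its gain is therefore at least −1 − K₃θ, and it leads to a state with a = 1 and |ν| ≤ K₃θ. By (d), the projection and the N steps after it have total gain at least

$$\frac{3\lambda^2}{1+\lambda}-1-K\theta .$$

By (3.4), we can fix θ so small that this number is at least 2c for some c > 0, and also 2K₂θ ≤ 1 and K₃θ ≤ 1. This fixes J and N.

*Step 3: the true system.* Divide the iterations into consecutive *episodes*. An episode ends with its first projection, or after J free steps if no projection occurs in them.

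Consider an episode of the limit system that starts in Ω₀ ∪ Ω₁. If it ends with a projection, then by (a) and (c) it ends with a = 1, |ν| ≤ R − 1 and W = 0. Otherwise, by (b), it ends with |a|, |ν| ≤ K₂θ and W = 0.

Apply (P) over J + N steps. There are κ > 0 and $s_1<\bar s$ such that, for $s_1\le s\le\bar s$, the true system has the following properties.

- An episode that starts in Ω₀ ∪ Ω₁ ends in Ω₁ if it contains a projection, and in Ω₀ otherwise. During it, Λ > 0 and |Γ| ≤ B for a constant B.
- If an episode starts in Ω₀, ends with a projection, and is followed by N free steps, then this projection and these N steps have total gain at least c.

The initial reduced state (0, 0, 0) lies in Ω₀. By induction, every episode starts in Ω₀ ∪ Ω₁, whatever the indices are.

*Step 4: counting.* Call a projection *isolated* if the J steps before it and the N steps after it are free. An isolated projection ends an episode that started in Ω₀. Together with the next N steps, it therefore gains at least c, and these blocks of N + 1 steps are disjoint. Every other projection gains at least −B, and every free step gains at least 0.

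By the strong law of large numbers for finitely dependent stationary sequences, projections have density π and isolated projections have density π(1−π)^{J+N}, almost surely. Hence

$$\liminf_{k\to\infty}\frac{\log x_1^k}{k}\ge\kappa^2\pi\Big((c+B)(1-\pi)^{J+N}-B\Big).$$

The right-hand side is positive for all sufficiently small π > 0. ∎

**Remark 3.5** For m = 1, the two algorithms of [1] coincide, and a coin of constant bias satisfies the probabilistic hypotheses of both. Hence Theorem 3.4 applies to both of them. It also shows that the constant 6/5 in Theorem 2.1(ii) cannot be replaced by any number larger than (√13 − 1)/2 = 1.3027….

# Chapter 4. Conclusions and future work

The two selection rules of [1] share one sufficient step-size condition, but they do not have the same region of convergence. For τ ≤ 6μ/5, independent sampling from a fixed law converges on the whole region 3s/4 + b < 1, which is the largest possible. Alternating projections lose part of that region for every τ. For τ > (√13 − 1)μ/2, sampling from a fixed law loses part of it too, on a problem where neither deterministic choice does.

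Let τ_* be the supremum of the numbers t < 2 such that, whenever τ ≤ tμ, condition (1.2) guarantees almost sure weak convergence for every problem and every fixed law as in Theorem 2.1. We have proved that

$$\frac65\le\tau_*\le\frac{\sqrt{13}-1}{2}.$$

We have not determined τ_*, nor the exact region for a fixed law when τ > 6μ/5. Two further questions are left open. (a) The coin in Theorem 3.4 is strongly biased; does a fair coin converge on the whole region (1.2) for every τ < 2μ? (b) On which side of the separation does random reshuffling of the sets fall?
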